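# A Short Proof of Asymptotic Normality for SPSA with Common Random Numbers

Claude

*Autonomous unpublished manuscript*

Kleinman, Spall, and Naiman (1999) showed that Simultaneous Perturbation Stochastic Approximation with Common Random Numbers is asymptotically normal, at rates up to $k^{-1/2}$. Their proof rests on a general convergence theorem and on Fabian's normality theorem. We give a short proof that uses neither, for the same range of gains and with the same covariance matrix. As in their paper, the loss is smooth, the minimizer is nondegenerate, the measurements have bounded moments, and the iterates keep returning to a compact part of the domain of attraction. We state explicitly the regularity of the simulation output that must accompany their derivative bound. One pathwise inequality yields both convergence and linearization, after which the central limit theorem for independent summands applies.

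(*Common Random Numbers; Simultaneous Perturbation Stochastic Approximation (SPSA); Finite Difference Stochastic Approximation (FDSA); Asymptotic Normality*)

## 1. Introduction

Suppose that a loss function can be observed only by running a stochastic simulation, and that its minimizer is wanted. The FDSA algorithm of Kiefer and Wolfowitz (1952) and the SPSA algorithm of Spall (1992) estimate the gradient from differences of simulation outputs. Under Common Random Numbers (CRN), the two runs in each difference share their random input. For sufficiently regular outputs, this improves the best convergence rate from $k^{-1/3}$ to $k^{-1/2}$. L'Ecuyer and Yin (1998) treat FDSA. Kleinman, Spall, and Naiman (1999), called KSN below, treat SPSA and find the multivariate normal limit for both algorithms.

The KSN proof has two stages. Almost sure convergence comes from Spall (1992), and through that paper from Kushner and Clark (1978). Normality then comes from checking the hypotheses of Fabian (1968). Much of the work lies inside these citations. Fabian's argument, in the one-dimensional adaptation written out by Renlund (2011), involves a recursion for characteristic functions, a Lindeberg truncation, a modification of the random coefficients by Egorov's theorem, and a moment estimate for the remainder.

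Other routes exist. Fort (2015) works on the event that the iterates converge and applies a central limit theorem for martingale arrays. Haque et al. (2026) obtain quantitative Gaussian approximations by Stein's method, but assume a global Lyapunov function, which the KSN hypotheses do not supply.

Our proof measures the error against the perturbation size $c_k$. A one-line supermartingale estimate shows that the linearized algorithm is $O(c_k)$ almost surely. This has three consequences.

1. The contribution of the linear part to the Taylor remainder is $O(c_k^2)$. That is the order of the finite difference bias, so one gain condition disposes of both.
2. No convergence theorem is needed beforehand. It is enough that the minimizer be a limit point. A single scalar inequality then traps the iterates and shows that they agree with the linearized algorithm at the scale of the normal limit.
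3. Both simulation runs take place within $O(c_k)$ of the minimizer. Under CRN the gradient estimates are therefore close in mean square to an i.i.d. sequence, and no martingale central limit theorem is needed.

Several ingredients are due to others. Lemma A.1 is a case of the lemma of Chung (1954). The limit point argument is a small piece of the ODE method (Kushner and Clark 1978, Benaïm 1999), and the supermartingale is of the kind used by Robbins and Siegmund (1971). Subtracting a linear recursion is standard (Fabian 1968, Fort 2015), and almost sure approximations of this type appear in Kersting (1977), Ruppert (1982), and Pelletier (1998). Kersting approximates by sums of independent variables, and Haque et al. (2026) couple with a linear recursion driven by i.i.d. noise. The contribution here is the arrangement around the scale $c_k$, which reduces each ingredient to a few lines. It does not reprove the general theorems of Fabian or of Kushner and Clark.

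Section 2 gives the assumptions and results, §3 gives two examples, and §4 concludes. Appendix A contains the whole proof.

## 2. Stochastic Approximation with Common Random Numbers

### 2.1. Algorithm and Assumptions

Let $f(\theta,\omega)$ be the simulation output at parameter $\theta\in R^p$ and random input $\omega$. The loss is $L(\theta)=E[f(\theta,\omega)]$, and its gradient is $g$. From a fixed $\hat\theta_1$, SPSA with CRN computes

$$
\hat\theta_{k+1}=\hat\theta_k-a_k\hat g_k,\qquad
\hat g_k=\Delta_k\,\frac{y_k^+-y_k^-}{2c_k},\qquad
y_k^\pm=f(\hat\theta_k\pm c_k\Delta_k,\omega_k). \tag{2.1}
$$

The $\Delta_k$ are uniform on $\{-1,1\}^p$, the $\omega_k$ are copies of $\omega$, and all are independent. Let $\mathcal F_k$ be generated by $\{(\Delta_j,\omega_j):j<k\}$. We keep the KSN labels for the assumptions.

**Assumption (A1).** *There are constants $\rho>0$, $\alpha_2$, and $K$ such that, almost surely and for every $k\ge K$, $L$ is $C^3$ on the open ball of radius $\rho$ about $\hat\theta_k$, with third partial derivatives bounded in absolute value by $\alpha_2$.*

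**Assumption (A2).** $\sup_k E|y_k^\pm|^2<\infty$.

**Assumption (A4).** *The equation $\dot x=-g(x)$ has an asymptotically stable equilibrium $\theta^*$.*

**Assumption (A5).** *Let $D(\theta^*)$ be the set of initial points whose solutions tend to $\theta^*$. Some compact subset of $D(\theta^*)$ is almost surely visited by $\hat\theta_k$ infinitely often.*

KSN ask for moments of order $2+\delta$ in (A2). We do not use their (A3), whether it is read as finiteness or as boundedness of the iterates.

KSN also bound the partial derivatives of $f$, almost everywhere, by a constant $\alpha_6$. Such a bound is insufficient if $f$ may jump (see §3.2). Their proof tacitly supplies further regularity: it expands $f$ by Taylor's formula in their equation (A.4), and it passes to the limit in $\nabla f(\hat\theta_k,\omega)$ after their (A.6). There are two natural ways to make the hypothesis precise, and we prove the theorem under each.

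**Assumption (B).** *For almost all $\omega$, the function $f(\cdot,\omega)$ is differentiable at $\theta^*$ and is Lipschitz on a fixed neighborhood of $\theta^*$, with a nonrandom constant.*

**Assumption (B′).** *For all large $k$, $|\partial_l f(\hat\theta_k,\omega)|\le\alpha_6$ for all $l$ and almost all $\hat\theta_k$ and $\omega$. For almost all $\omega$, $\nabla f(\cdot,\omega)$ is continuous at $\theta^*$. The Taylor error satisfies*

$$
E\big[\|\hat g_k-\Delta_k\Delta_k^T\nabla f(\hat\theta_k,\omega_k)\|^2\,\big|\,\mathcal F_k\big]\le\delta_k
$$

*for all large $k$, with nonrandom $\delta_k\to0$.*

Assumption (B) holds if $f(\cdot,\omega)$ is differentiable and obeys the KSN bound throughout a neighborhood of $\theta^*$. Assumption (B′) keeps the bound at the iterates only and adds the two facts used in the KSN proof.

### 2.2. Asymptotic Normality

The gains are $a_k=ak^{-\alpha}$ and $c_k=ck^{-\gamma}$, where

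$$
a,c,\gamma>0,\qquad 0<\alpha\le1,\qquad 2\alpha-2\gamma>1,\qquad \alpha<4\gamma. \tag{2.2}
$$

Let $H$ be the Hessian of $L$ at $\theta^*$, and choose an orthogonal $P$ with $P^T(aH)P=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$. Put $\beta_+=1$ if $\alpha=1$ and $\beta_+=0$ otherwise. We require

$$
2\min_i\lambda_i>\beta_+. \tag{2.3}
$$

KSN state (2.3) for $\alpha=1$. For $\alpha<1$ it is implicit in their theorem, because (A4) excludes negative eigenvalues and the formula for $M_{ii}$ below excludes zero ones.

**Theorem 2.1** (KSN). *Suppose that (A1), (A2), (A4), (A5), (2.2), and (2.3) hold, together with (B) or (B′). Then $\hat\theta_k\to\theta^*$ almost surely, and*

$$
k^{\alpha/2}(\hat\theta_k-\theta^*)\xrightarrow{d}N_p(0,PMP^T),\qquad
M_{ij}=\frac{a^2(P^T\Sigma P)_{ij}}{\lambda_i+\lambda_j-\beta_+},
$$

*where, with $v=\nabla f(\theta^*,\omega)$,*

$$
\Sigma_{ii}=E\|v\|^2,\qquad \Sigma_{ij}=2E[v_iv_j]\quad(i\ne j).
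$$

For FDSA, the $l$th component of $\hat g_k$ is

$$
\frac{f(\hat\theta_k+c_ke_l,\omega_k^l)-f(\hat\theta_k-c_ke_l,\omega_k^l)}{2c_k},
$$

where $e_l$ is the $l$th unit vector and the $\omega_k^l$ are independent copies of $\omega$. Assumption (A2) then refers to these measurements, and the Taylor error in (B′) is measured from the vector with components $\partial_l f(\hat\theta_k,\omega_k^l)$.

**Corollary 2.1** (KSN). *Under the same assumptions, the conclusions hold for FDSA with $\Sigma$ replaced by $\tilde\Sigma=\mathrm{diag}(Ev_1^2,\dots,Ev_p^2)$.*

Beyond calculus, dominated convergence, and Slutsky's lemma, the proofs use two textbook results (Billingsley 1995, Theorems 35.5, 27.3, and 29.4).

* **Martingale convergence.** A martingale or supermartingale that is bounded in $L^1$ converges almost surely to a finite limit.
* **Lyapunov's theorem.** For each $k$, let $X_{kj}$ be finitely many independent centered random vectors. If $\sum_j\mathrm{Cov}\,X_{kj}\to V$ and $\sum_jE\|X_{kj}\|^3\to0$, then $\sum_jX_{kj}\xrightarrow{d}N_p(0,V)$. The matrix $V$ may be singular.

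## 3. Illustration of the Assumptions

Both examples have $p=1$, $L(\theta)=\theta^2/2$, $a_k=1/k$, and $1/4<\gamma<1/2$. Neither is used in the proof.

### 3.1. A Smooth Output

Let $f(\theta,\omega)=\theta^2/2-\omega\theta$, with $\omega$ bounded and centered. Then $\hat g_k=\hat\theta_k-\omega_k$, so $\hat\theta_{k+1}$ is the average of $\omega_1,\dots,\omega_k$. All the assumptions hold, and Theorem 2.1 becomes the central limit theorem for bounded i.i.d. variables. Every proof of Theorem 2.1 must therefore use or reprove a classical central limit theorem.

### 3.2. An Output with Jumps

Discontinuities are known to reduce the benefit of CRN (see Dai 2015). Let

$$
f(\theta,\omega)=\lfloor\theta^2/2+\theta+\omega\rfloor-\theta,
$$

with $\omega$ uniform on $(0,1)$. At every $\theta$, the derivative of $f$ equals $-1$ for almost all $\omega$.

Put $h_k=2c_k(1+\hat\theta_k)$. The difference of the integer parts at $\hat\theta_k+c_k$ and $\hat\theta_k-c_k$ equals $\lfloor h_k\rfloor$ or $\lfloor h_k\rfloor+1$, and has conditional mean $h_k$. Hence $\zeta_k=\hat g_k-\hat\theta_k$ is a martingale difference with $|\zeta_k|\le1/(2c_k)$, and $\hat\theta_{k+1}=-k^{-1}\sum_{j\le k}\zeta_j$. Azuma's inequality gives

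$$
\Pr(|\hat\theta_{k+1}|>x)\le2\exp(-2x^2kc_k^2).
$$

The iterates thus tend to $0$ almost surely and have bounded moments of every order. So (A1)–(A5) hold in their original KSN form.

For large $k$, the conditional variance of $\zeta_k$ is $h_k(1-h_k)/(4c_k^2)\sim1/(2c_k)$. The sum of the first $k$ conditional variances is almost surely asymptotic to $\sigma_k^2=k^{1+\gamma}/(2c(1+\gamma))$, and the first $k$ increments have a nonrandom bound that is $o(\sigma_k)$. These two conditions imply $\sigma_k^{-1}\sum_{j\le k}\zeta_j\xrightarrow{d}N(0,1)$ (Hall and Heyde 1980, Corollary 3.1).

Consequently $k^{1/2}\hat\theta_k$ is not tight. An almost everywhere derivative bound must be accompanied by some regularity such as (B) or (B′).

## 4. Conclusions

Under the assumptions of §2, the normalized error of SPSA or FDSA with CRN differs from a weighted sum of bounded i.i.d. vectors by a term that vanishes in probability. The two conditions on $\gamma$ account for this. The condition $2\alpha-2\gamma>1$ keeps the accumulated noise at order $c_k$. The condition $\alpha<4\gamma$ makes terms of order $c_k^2$ negligible, whether they come from finite differences or from nonlinearity.

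## A. Proofs

Take $\theta^*=0$ and write $\theta_k$ for $\hat\theta_k$. Matrix norms are operator norms. By (2.2),

$$
\sum a_k=\infty,\qquad \sum\frac{a_k^2}{c_k^2}<\infty,\qquad \sum a_kc_k^2<\infty,\qquad k^{\alpha/2}c_k^2\to0,\qquad \gamma<\frac\alpha2. \tag{A.1}
$$

For the third relation, note that $\alpha+2\gamma=(2\alpha-2\gamma)+(4\gamma-\alpha)>1$.

By (2.3), the symmetric matrix $\Gamma=aH-\frac12\beta_+I$ is positive definite. Hence there is $\kappa>0$ such that, for large $k$,

$$
B_k:=(1+1/k)^{\alpha/2}(I-a_kH)=I-k^{-\alpha}\Gamma+o(a_k),\qquad \|B_k\|\le1-2\kappa a_k. \tag{A.2}
$$

**Lemma A.1.** *If $u_k\ge0$ and $u_{k+1}\le(1-\kappa a_k)u_k+o(a_k)$ for large $k$, then $u_k\to0$.*

**Proof.** For any $\varepsilon>0$, eventually $u_{k+1}-\varepsilon\le(1-\kappa a_k)(u_k-\varepsilon)$. The products of the factors $1-\kappa a_k$ tend to zero, so $\limsup u_k\le\varepsilon$. □

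**Proof of Theorem 2.1.** Let $m_k=E[\hat g_k|\mathcal F_k]$. Integrating out $\omega_k$ replaces $f$ by $L$ in (2.1). By (A1) and Taylor's formula, the resulting difference quotient is $\Delta_k^Tg(\theta_k)+O(c_k^2)$. Since $E[\Delta_k\Delta_k^T]=I$,

$$
m_k=g(\theta_k)+O(c_k^2), \tag{A.3}
$$

with a nonrandom constant, from a nonrandom index on.

*Step 1: Almost surely, $0$ is a limit point of the iterates.*

By (A2), $E\|\hat g_k\|^2=O(c_k^{-2})$. So the martingale $\sum a_k(\hat g_k-m_k)$ is bounded in $L^2$, by (A.1). With (A.3), it follows that

$$
\sum a_k\big(\hat g_k-g(\theta_k)\big)\quad\text{converges almost surely.} \tag{A.4}
$$

Fix a sample point at which (A1), (A5), and (A.4) hold, and let $\Lambda$ be the closed set of limit points of $(\theta_k)$. By (A5), some solution $x(\cdot)$ of $\dot x=-g(x)$ starts in $\Lambda$ and tends to $0$. We show that the nonempty closed set $J=\{t\ge0:x(t)\in\Lambda\}$ has no largest element. It is then unbounded, and $0\in\Lambda$ follows.

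Let $t\in J$. By (A1), $g$ has a Lipschitz constant $\ell$ on the closed ball $U$ of radius $\rho/2$ about $x(t)$. Choose $\tau>0$ so that $\ell\tau\le1/2$ and $x([t,t+\tau])$ lies within $\rho/4$ of $x(t)$.

Let $n\to\infty$ along a subsequence with $\theta_n\to x(t)$. Put $t_k=t+\sum_{j=n}^{k-1}a_j$, and consider those $k\ge n$ with $t_k\le t+\tau$. For $n\le j<k$ we have $x(t_{j+1})=x(t_j)-a_jg(x(t_j))+O(a_j^2)$. Subtracting this from (2.1) and summing gives

$$
\|\theta_k-x(t_k)\|\le\varepsilon_n+\sum_{j=n}^{k-1}a_j\|g(\theta_j)-g(x(t_j))\|.
$$

Here $\varepsilon_n$ collects $\|\theta_n-x(t)\|$, the supremum of the norms of the partial sums of (A.4) started at $n$, and $O(\sum_{j\ge n}a_j^2)$. Thus $\varepsilon_n\to0$.

Once $2\varepsilon_n\le\rho/4$, induction on $k$ gives $\|\theta_k-x(t_k)\|\le2\varepsilon_n$. Indeed, the bound for $j<k$ places $\theta_j$ in $U$, so the sum is at most $2\varepsilon_n\ell\tau\le\varepsilon_n$. For the last admissible $k$ we have $t_k\to t+\tau$ as $n\to\infty$. Hence $t+\tau\in J$.

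*Step 2: The iterates follow a linear recursion.*

By Step 1, (A1), and $g(0)=0$, we have $g(\theta)=H\theta+O(\|\theta\|^2)$ for $\|\theta\|<\rho$. Fix $r\in(0,\rho)$. Under (B), take $r$ so small that the Lipschitz bound holds on the closed ball of radius $2r$ about $0$. Let $\chi_k$ be the indicator of $\{\|\theta_k\|\le r\}$.

There are nonrandom $k_0$ and $C>0$ such that, for $k\ge k_0$, (A.2) holds and

$$
E[\|\hat g_k\|^2|\mathcal F_k]\le C,\qquad \|m_k-H\theta_k\|\le C(\|\theta_k\|^2+c_k^2)\qquad\text{on }\{\chi_k=1\}. \tag{A.5}
$$

The first bound is immediate from either (B) or (B′), and the second comes from (A.3). Define

$$
\xi_k=\chi_k(\hat g_k-m_k),\qquad W_{k_0}=0,\qquad W_{k+1}=(I-a_kH)W_k-a_k\xi_k.
$$

The $\xi_k$ are martingale differences. Also $\|I-a_kH\|\le(1+1/k)^{-\alpha/2}\le c_{k+1}/c_k$, by (A.2) and $\gamma<\alpha/2$. Therefore

$$
E\left[\frac{\|W_{k+1}\|^2}{c_{k+1}^2}\,\Big|\,\mathcal F_k\right]\le\frac{\|W_k\|^2}{c_k^2}+\frac{Ca_k^2}{c_{k+1}^2}.
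$$

So $\|W_k\|^2/c_k^2+C\sum_{j\ge k}a_j^2/c_{j+1}^2$ is a nonnegative supermartingale, and $W_k=O(c_k)$ almost surely.

Now fix a sample point outside the exceptional null sets. Whenever $\chi_k=1$,

$$
\theta_{k+1}-W_{k+1}=(I-a_kH)(\theta_k-W_k)-a_k(m_k-H\theta_k).
$$

Put $d_k=\|\theta_k-W_k\|$ and $\varepsilon=\min\{r/2,\kappa/(4C)\}$. If $k$ is large and $d_k\le\varepsilon$, then $\chi_k=1$ and $\|\theta_k\|^2\le2\varepsilon d_k+2\|W_k\|^2$. So (A.5) gives

$$
d_{k+1}\le\big(\|I-a_kH\|+\tfrac12\kappa a_k\big)d_k+C'a_kc_k^2, \tag{A.6}
$$

where $C'$ depends on the sample point but not on $k$.

The right side is at most $(1-\kappa a_k)\varepsilon+C'a_kc_k^2$, which is at most $\varepsilon$ for large $k$. Thus the condition $d_k\le\varepsilon$ persists once it holds at a large index. It does hold at such an index, since $\liminf d_k=0$ by Step 1 and $W_k\to0$. Hence (A.6) holds for all large $k$.

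Multiply (A.6) by $(k+1)^{\alpha/2}$. By (A.1), (A.2), and $(1+1/k)^{\alpha/2}\le2$, the sequence $u_k=k^{\alpha/2}d_k$ satisfies the hypothesis of Lemma A.1. Since $k^{-\alpha/2}=o(c_k)$, we conclude that almost surely

$$
k^{\alpha/2}(\theta_k-W_k)\to0\qquad\text{and}\qquad\theta_k=O(c_k). \tag{A.7}
$$

In particular, $\theta_k\to0$ and $\chi_k=1$ eventually.

*Step 3: The noise is asymptotically i.i.d.*

Let $\eta_k=\Delta_k\Delta_k^T\nabla f(0,\omega_k)$. These vectors are i.i.d. We claim that they are bounded and that

$$
E\|\chi_k\hat g_k-\eta_k\|^2\to0. \tag{A.8}
$$

As $(\Delta_k,\omega_k)$ is independent of $\theta_k$, we may compute this expectation using one pair $(\Delta,\omega)$, independent of the whole run, in place of $(\Delta_k,\omega_k)$.

Under (B), both $\chi_k\hat g_k$ and $\eta_k$ are bounded by a constant for large $k$. Differentiability at $0$ and $\theta_k=O(c_k)$ give, almost surely,

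$$
f(\theta_k+c_k\Delta,\omega)-f(\theta_k-c_k\Delta,\omega)=2c_k\Delta^T\nabla f(0,\omega)+o(c_k).
$$

Dominated convergence yields (A.8). Under (B′), the vectors $\chi_k\nabla f(\theta_k,\omega)$ are bounded by a constant for large $k$ and tend to $\nabla f(0,\omega)$ almost surely. The Taylor error tends to zero in $L^2$, so the claim follows again.

By (A.5) and (A.7), $\chi_km_k$ is bounded and tends to zero almost surely. Hence

$$
E\|\xi_k-\eta_k\|^2\to0. \tag{A.9}
$$

Since $E\xi_k=0$ and $E\eta_k$ does not depend on $k$, we get $E\eta_k=0$. The average of $\Delta_i\Delta_j(\Delta^Tv)^2$ over the signs is $\|v\|^2$ if $i=j$ and $2v_iv_j$ otherwise. Thus $\mathrm{Cov}\,\eta_k=\Sigma$.

*Step 4: The normal limit.*

Put $Z_k=k^{\alpha/2}W_k$ and $s_k=(k+1)^{\alpha/2}a_k$, so that $s_k^2=a^2k^{-\alpha}+o(a_k)$. Then $Z_{k+1}=B_kZ_k-s_k\xi_k$. Define $Y_{k_0}=0$ and $Y_{k+1}=B_kY_k-s_k\eta_k$. This is a sum of independent terms,

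$$
Y_k=\sum_{j=k_0}^{k-1}A_{kj}\eta_j,\qquad A_{k+1,k}=-s_kI,\qquad A_{k+1,j}=B_kA_{kj}\quad(j<k).
$$

Let $V=PMP^T$. The definition of $M$ says that $\Gamma V+V\Gamma=a^2\Sigma$. By (A.2), therefore,

$$
R_k:=B_kVB_k+s_k^2\Sigma-V=o(a_k).
$$

Each of the following three sequences satisfies the inequality beside it. The first inequality uses $E[\xi_k-\eta_k|\mathcal F_k]=0$.

$$
\begin{aligned}
u_k&=E\|Z_k-Y_k\|^2: & u_{k+1}&\le\|B_k\|^2u_k+s_k^2E\|\xi_k-\eta_k\|^2;\\
u_k&=\|\mathrm{Cov}\,Y_k-V\|: & u_{k+1}&\le\|B_k\|^2u_k+\|R_k\|;\\
u_k&=\textstyle\sum_j\|A_{kj}\|^3: & u_{k+1}&\le\|B_k\|^3u_k+s_k^3.
\end{aligned}
$$

In each line the last term is $o(a_k)$, so all three sequences tend to zero by (A.2) and Lemma A.1. As the $\eta_j$ are bounded, the second and third limits give the hypotheses of Lyapunov's theorem. Hence $Y_k\xrightarrow{d}N_p(0,V)$. The first limit and (A.7) show that $k^{\alpha/2}\theta_k-Y_k\to0$ in probability, and Slutsky's lemma completes the proof. □

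**Proof of Corollary 2.1.** Let $\mathcal F_k$ be generated by the $\omega_j^l$ with $j<k$. Taylor's formula in each direction $e_l$ gives (A.3), and Steps 1 and 2 are unchanged. In Step 3, take $\eta_k$ to have components $\partial_lf(0,\omega_k^l)$. The same argument, one component at a time, gives boundedness, (A.9), and $E\eta_k=0$. The components are independent, so $\mathrm{Cov}\,\eta_k=\tilde\Sigma$. Step 4 applies with $\tilde\Sigma$ in place of $\Sigma$. □
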